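\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\Out}{\mathrm{Out}}

\begin{document}

\begin{center}
{\LARGE The outcomes of restabilization after an arbitrary change in the population}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small Abstract: We study many-to-many markets with contracts whose choice functions are substitutable and satisfy the law of aggregate demand. When firms enter or workers retire, restabilization is known to end at the join of the disrupted matching and the firm-optimal stable matching. We allow entry and exit on both sides at once, and let deferred acceptance run from both sides in any order. The outcome need not be unique. For every initial state we give formulas for the workers' best and worst outcomes, and we prove that the outcomes form a union of maximal chains of the interval of stable matchings between these two. In the many-to-one model, a worker can end at a firm if and only if the firm is achievable for her and lies between her two extreme outcomes. Deciding whether an entire stable matching is an outcome is NP-hard, even in one-to-one markets.}

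\medskip

{\small Keywords: Stable matchings, Restabilization, Vacancy chains, Layoff chains, Lattice.}

\medskip

{\small Subject Classification: C78, D47}

\section{Introduction}

This paper describes the stable matchings at which a market can settle after an arbitrary change in its population. The entry of a firm or the retirement of a worker starts a vacancy chain. The entry of a worker or the closure of a firm starts a layoff chain. If only one kind of chain is present, the outcome is unique and has a simple formula. If both are present, they interfere, and the outcome depends on the order in which the agents act. We determine the range of this dependence.

\medskip

Blum et al.\ (1997) characterize the outcome of vacancy chains in one-to-one markets. Cantala (2004) introduces the Set Offering (SO) Algorithm for many-to-one markets, together with a separate algorithm for disruptions in the opposite direction. Cantala (2011) and Wu and Roth (2018) develop the lattice theory for responsive preferences. Our starting point is the main theorem of Mill\'an (2022): if firms have substitutable and $q$-separable preferences and $\mu$ is firm quasi-stable, then
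\begin{equation}\label{old}
SO(\mu)=\mu\veebar_{\W}\mu_{\F}.
\end{equation}
That is, each worker receives the better of her firms under $\mu$ and under the firm-optimal stable matching $\mu_\F$.

\medskip

Bonifacio et al.\ (2022a) prove the mirror image of (\ref{old}) under substitutability and the law of aggregate demand. Bonifacio et al.\ (2022b) prove the join formula in many-to-many markets with contracts and one responsive side. Yang (2023) and Bonifacio et al.\ (2024) study re-equilibration with substitutable choice on both sides. In all these formulas and processes the initial matching is quasi-stable, so that the market moves in one direction. We claim no novelty for that case.

\medskip

It is known that order matters when both sides act. Roth and Vande Vate (1990) study random sequences of blocking pairs, and Blum and Rothblum (2002) study the order of arrival. Dworczak (2021) obtains every stable matching from two-sided versions of deferred acceptance that start from the empty matching. Cheng (2016) and Hoefer et al.\ (2018) prove that reaching a prescribed matching is hard to decide, under sequential arrival and under blocking-pair dynamics respectively.

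\medskip

We remove quasi-stability from (\ref{old}). Our model is many-to-many with contracts, with substitutability and the law of aggregate demand on both sides. Our process allows the steps of the SO Algorithm and their mirror images, in any order. It is more structured than arbitrary blocking-pair dynamics, about which we make no claim. For every initial state we prove the following.
\begin{enumerate}
\item The workers have a best outcome $\mu^+$ and a worst outcome $\mu^-$, each given by one join and one meet (Theorem \ref{main}). The formulas use the optimal stable matchings of the market and of two auxiliary markets. Both reduce to (\ref{old}) in the firm quasi-stable case.
\item Every outcome lies on a maximal chain of the interval $[\mu^-,\mu^+]$ that consists of outcomes (Theorem \ref{main}). This identifies exactly the contracts that can be part of an outcome and, in the many-to-one model, the possible final employers of each worker (Corollary \ref{agent}).
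\item A set of initial contracts can survive restabilization if and only if some stable matching of the new market contains it (Theorem \ref{keep}).
\end{enumerate}
We also show that it is NP-hard to decide whether a given stable matching is an outcome (Theorem \ref{hard}). So, unless P $=$ NP, the description for single contracts cannot be extended to an efficient test for entire matchings.

\medskip

Several of our tools are borrowed. The operator behind the process is that of Fleiner (2003) and Hatfield and Milgrom (2005), and the counting argument in Lemma \ref{count} is Fleiner's. Subramanian (1994) and Feder (1995) treat stable matchings as fixed points of non-expansive maps. Making all upward moves and then all downward moves is a standard device for monotone Boolean networks (Melliti et al., 2013). The main new argument is the construction of maximal chains in Lemmas \ref{step} and \ref{chain}.

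\medskip

Section 2 presents the model. Section 3 defines the process and proves its basic properties. Section 4 contains the main theorem. Section 5 relates the outcomes to the original matching, and Section 6 proves the hardness result.

\section{Preliminaries}

A \textit{market} $M$ has finite sets $\F$ of firms, $\W$ of workers and $X$ of contracts. Each contract names one firm and one worker. For $Z\subseteq X$, let $Z(a)$ be the set of contracts in $Z$ that name agent $a$. Each agent has a choice function $C_a$ on the subsets of $X(a)$, with $C_a(Z)\subseteq Z$. We put
\[
C_\F(Z)=\bigcup_{f\in\F}C_f(Z(f)),\qquad C_\W(Z)=\bigcup_{w\in\W}C_w(Z(w)),
\]
and write $Z+c$ and $Z-c$ for $Z\cup\{c\}$ and $Z\setminus\{c\}$.

\begin{definition}
A choice function $C$ is \textbf{substitutable} if $Z\subseteq Z'$ implies $C(Z')\cap Z\subseteq C(Z)$. It satisfies the \textbf{law of aggregate demand} (LAD) if $Z\subseteq Z'$ implies $|C(Z)|\le|C(Z')|$.
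\end{definition}

Throughout the paper every $C_a$ has both properties, and hence so do $C_\F$ and $C_\W$. Together they say that when one contract is added to $Z$, the rejected set $Z\setminus C(Z)$ loses no element and gains at most one. They imply \textit{consistency} and \textit{path independence}:
\[
C(Z')\subseteq Z\subseteq Z'\ \Rightarrow\ C(Z)=C(Z'),\qquad\quad C(Z\cup Z')=C(C(Z)\cup Z').
\]
Indeed, in the first case $C(Z)$ contains $C(Z')$ and is no larger. The second follows because $C(Z\cup Z')\subseteq C(Z)\cup Z'\subseteq Z\cup Z'$.

\medskip

In the \textit{many-to-one model}, contracts are pairs $fw$ and each worker chooses her best acceptable firm under a strict ranking. The model of Mill\'an (2022) is a special case: a $q_f$-separable firm facing $k$ individually acceptable workers chooses $\min\{k,q_f\}$ workers, so it satisfies LAD.

\begin{definition}
A \textbf{matching} is a set $\mu\subseteq X$. It is \textbf{individually rational} if $C_\F(\mu)=C_\W(\mu)=\mu$. Let $D_\mu=\{c\notin\mu: c\in C_\W(\mu+c)\}$. An individually rational matching $\mu$ is \textbf{stable} if $c\notin C_\F(\mu+c)$ for all $c\in D_\mu$, and \textbf{firm quasi-stable} if $\mu\subseteq C_\F(\mu\cup D_\mu)$.
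\end{definition}

Quotas are thus expressed through the choice functions. An assignment is \textit{achievable} for agent $a$ if it equals $\nu(a)$ for some stable $\nu$. Following Blair (1988), we write $\nu\succeq_\W\nu'$ if $C_\W(\nu\cup\nu')=\nu$. The next result is due to Alkan (2002) and Fleiner (2003).

\begin{theorem}\label{lattice}
The stable matchings form a nonempty lattice under $\succeq_\W$, with $\nu\vee\nu'=C_\W(\nu\cup\nu')$ and $\nu\wedge\nu'=C_\F(\nu\cup\nu')$.
\end{theorem}

Its least element is the firm-optimal stable matching $\mu_\F$, and its greatest is the worker-optimal one, $\mu_\W$. The \textit{interval} $[\nu,\nu']$ is the set of stable matchings between $\nu$ and $\nu'$. A \textit{maximal chain} of this interval is an increasing sequence of stable matchings from $\nu$ to $\nu'$ with no stable matching strictly between two consecutive terms.

\section{States of a disrupted market}

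During deferred acceptance, a contract that is not in force is at the disposal of one of its two parties. Either the firm may still offer it, or the worker has turned it down and could ask for it back. A state records this information.

\begin{definition}
A \textbf{state} is a pair $s=(O,R)$ with $R\subseteq O\subseteq X$. The contracts in $m(s)=O\setminus R$ are \textbf{in force}. Those outside $O$ are \textbf{held} by their firms, and those in $R$ are held by their workers. An agent's \textbf{menu} consists of its contracts in force and the contracts it holds.
\end{definition}

The firms' menus make up $X\setminus R$, and the workers' menus make up $O$. An agent may \textit{sign} a contract that it holds, if it chooses that contract from its menu. It may \textit{drop} a contract in force that it does not choose from its menu, and it then holds that contract. This gives four kinds of \textit{moves}.

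\begin{center}
\begin{tabular}{lll}
Move & Condition & Effect\\ \hline
offer & $c\notin O$, \ $c\in C_\F(X\setminus R)$ & add $c$ to $O$\\
quit & $c\in m(s)$, \ $c\notin C_\W(O)$ & add $c$ to $R$\\
application & $c\in R$, \ $c\in C_\W(O)$ & remove $c$ from $R$\\
layoff & $c\in m(s)$, \ $c\notin C_\F(X\setminus R)$ & remove $c$ from $O$
\end{tabular}
\end{center}

Offers and quits are \textit{upward} moves, and they form the vacancy chains. Applications and layoffs are \textit{downward} moves, and they form the layoff chains. A rejected offer is an offer followed by a quit. As in deferred acceptance, an agent may have too many contracts between a proposal and the answer to it.

A move is \textit{pending} if its condition holds, and a state is \textit{terminal} if no move is pending. A \textit{run} is a sequence of moves, each pending when it is made.

\begin{definition}
An \textbf{outcome} of $s$ is the matching in force at a terminal state reachable from $s$ by a run. The set of outcomes is $\Out(s)$.
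\end{definition}

Our results hold for every initial state. A \textit{change in the population} produces one as follows. Start from a terminal state of the old market. Delete the departing agents with their contracts, and add the entrants with theirs. The incumbents' choices from sets of surviving contracts are unchanged, and these contracts keep their status. Each new contract is held by an entrant whom it names.

\medskip

We identify a pair $(O,R)$ of subsets of $X$ with a subset of the disjoint union $E$ of two copies of $X$. Inclusions, unions and intersections of pairs are then taken componentwise. Define
\[
T(O,R)=\big(R\cup C_\F(X\setminus R),\ O\setminus C_\W(O)\big).
\]

\begin{lemma}\label{operator}
For all $S\subseteq S'\subseteq E$ and $i\in E$:
\begin{itemize}
\item[\rm(T1)] $T(S)\subseteq T(S')$;
\item[\rm(T2)] $|T(S')\setminus T(S)|\le|S'\setminus S|$;
\item[\rm(T3)] $i\in T(S+i)$ if and only if $i\in T(S-i)$.
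\end{itemize}
At a state $s$, the upward moves are the additions of an element of $T(s)\setminus s$, and the downward moves are the removals of an element of $s\setminus T(s)$. The fixed points of $T$ are the terminal states, and $m$ maps them onto the stable matchings.
\end{lemma}

\begin{proof}
The second component of $T$ is the set that workers reject from $O$. The first is the complement of the set that firms reject from $X\setminus R$. So (T1) and (T2) follow from substitutability and LAD. Each component of $T$ depends only on the other component of its argument, which gives (T3). The description of the moves is read from the table, using $R\subseteq O$.

A fixed point satisfies $R\subseteq O$, so it is a state. A state with matching $\mu$ is fixed exactly when
\[
C_\F(X\setminus R)=C_\W(O)=\mu .
\]
In that case consistency shows that $\mu$ is individually rational, that $C_\W(\mu+c)=\mu$ for $c\in R$, and that $C_\F(\mu+c)=\mu$ for $c\notin O$. Hence $\mu$ is stable.

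Conversely, for a matching $\mu$ let
\begin{equation}\label{canon}
s_\mu=\big(X\setminus D_\mu,\ X\setminus(\mu\cup D_\mu)\big).
\end{equation}
Substitutability gives $C_\W(X\setminus D_\mu)\subseteq\mu$. If $\mu$ is stable, it also gives $C_\F(\mu\cup D_\mu)\subseteq\mu$. By consistency both sets then equal $\mu$, so $s_\mu$ is fixed.
\end{proof}

It will be useful to consider any map $T$ on the subsets of any finite set $E$ that satisfies (T1)--(T3). We call such a map a \textit{system}, and define its moves as in Lemma \ref{operator}. The map $S\mapsto E\setminus T(E\setminus S)$ is again a system, with upward and downward moves exchanged. So every statement about systems has a dual.

Call $S$ \textit{rising} if $S\subseteq T(S)$ and \textit{falling} if $T(S)\subseteq S$. By (T1), unions of rising sets are rising and intersections of falling sets are falling. Hence there is a least falling set $S\up$ containing $S$, and a greatest rising set $S\dn$ contained in $S$. Put
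\[
u(S)=(S\up)\dn,\qquad \ell(S)=(S\dn)\up .
\]

\begin{lemma}\label{bounds}
In every system the following statements and their duals hold.
\begin{enumerate}
\item Every maximal sequence of upward moves from $S$ ends at $S\up$. If $S$ is rising, then $S\up$ is a fixed point.
\item If $S\dn\subseteq Z\subseteq S\up$, then $S\dn\subseteq T(Z)\subseteq S\up$.
\item The sets $\ell(S)$ and $u(S)$ are the least and the greatest fixed points reachable from $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $Z\subseteq S\up$, then $T(Z)\subseteq T(S\up)\subseteq S\up$. So the sequence stays inside $S\up$. It ends at a falling set, which must be $S\up$. An upward move from a rising set gives a rising set, which proves the second assertion.

2. This is the inclusion just used, together with its dual.

3. By part 1 and its dual, both sets are reachable fixed points. By part 2, every reachable set lies between $S\dn$ and $S\up$. A fixed point in this range is both falling and rising, so it contains $\ell(S)$ and is contained in $u(S)$.
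\end{proof}

In particular, a terminal state is reachable from every state. Thus, if each move is drawn uniformly from the pending ones, the process stops with probability one, and $\Out(s)$ is the support of the final matching. We denote by $\underline Y=\emptyset\up$ and $\overline Y=E\dn$ the least and the greatest fixed points.

\begin{lemma}\label{count}
In every system:
\begin{enumerate}
\item If a falling set $V$ is contained in a rising set $U$, then both are fixed.
\item If $U$ is rising, $V$ is falling and $Y$ is fixed, then $U\cup Y$ and $V\cap Y$ are fixed. Moreover, $U\up=U\cup\underline Y$ and $V\dn=V\cap\overline Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $T(V)\subseteq V\subseteq U\subseteq T(U)$, while $|T(U)\setminus T(V)|\le|U\setminus V|$ by (T2). So the two outer inclusions are equalities.

2. The set $U\cup Y$ is rising and contains $Y$, so it is fixed by part 1. In particular $U\cup\underline Y$ is falling, and every falling set contains $\underline Y$. Hence $U\up=U\cup\underline Y$. The rest is dual.
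\end{proof}

Return to the market. By Lemma \ref{count}, the terminal states are closed under union and intersection. The workers' menus in $Y\cup Y'$ and the firms' menus in $Y\cap Y'$ are the unions of their menus in $Y$ and $Y'$. So for terminal $Y$ and $Y'$, path independence gives
\begin{equation}\label{hom}
m(Y\cup Y')=m(Y)\vee m(Y'),\qquad m(Y\cap Y')=m(Y)\wedge m(Y').
\end{equation}
It follows that $m(\underline Y)=\mu_\F$ and $m(\overline Y)=\mu_\W$. The indicator function of $m(O,R)$ is $\mathbf 1_O-\mathbf 1_R$, so (\ref{hom}) also gives, for stable $\nu$ and $\nu'$,
\begin{equation}\label{modular}
\mathbf 1_{\nu\vee\nu'}+\mathbf 1_{\nu\wedge\nu'}=\mathbf 1_\nu+\mathbf 1_{\nu'}.
\end{equation}

\section{Restabilization after an arbitrary change in the population}

Fix a state $s=(O,R)$, and let $\mu=m(s)$. The contracts with a pending application, layoff, offer and quit are, respectively,
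\[
\begin{array}{ll}
A=R\cap C_\W(O), & L=\mu\setminus C_\F(X\setminus R),\\[2pt]
P=C_\F(X\setminus R)\setminus O,\qquad & Q=\mu\setminus C_\W(O).
\end{array}
\]
We define two auxiliary markets with the same agents. The market $M^*$ freezes the pending downward moves. Its contract set is $X\setminus A$, and
\[
C^*_\W(Z)=C_\W(Z\cup A)\setminus A,\qquad C^*_\F(Z)=C_\F(Z)\cup(Z\cap L).
\]
The market $M^\circ$ freezes the pending upward moves. Its contract set is $X\setminus P$, and
\[
C^\circ_\F(Z)=C_\F(Z\cup P)\setminus P,\qquad C^\circ_\W(Z)=C_\W(Z)\cup(Z\cap Q).
\]
Each new rejected set is obtained from an old one by deleting a fixed set from its value, possibly after adding a fixed set to its argument. So both markets satisfy substitutability and LAD. Let $\mu^*_\F$ be the firm-optimal stable matching of $M^*$, and $\mu^\circ_\W$ the worker-optimal stable matching of $M^\circ$.

These markets are simple after a change in the population. The incumbents' menus can only shrink, so $L=Q=\emptyset$ by substitutability. In the many-to-one model, $A$ consists of the best acceptable contract, if there is one, held by each worker who has just entered or lost her firm. Then $M^*$ is the new market in which each of these workers accepts only the firms that she strictly prefers to that contract.

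\begin{lemma}\label{freeze}
$m(s\up)=C^*_\W(\mu\cup\mu^*_\F)$.
\end{lemma}

\begin{proof}
Suppose first that $A=L=\emptyset$, so that $M^*=M$ and $s$ is rising. By Lemma \ref{count}, $s\up=s\cup\underline Y$, and this state is terminal. Its matching is the workers' choice from their menus, which is $C_\W(C_\W(O)\cup\mu_\F)$ by path independence. Since $A=\emptyset$, we have $C_\W(O)\subseteq\mu\subseteq O$, and so $C_\W(O)=C_\W(\mu)$. Hence $m(s\up)=C_\W(\mu\cup\mu_\F)$.

In general, associate with each state $(O',R')\supseteq s$ of $M$ the state $(O'\setminus A,R'\setminus A)$ of $M^*$. As $A\subseteq R'$, the two states have the same contracts in force. In the second one the workers choose $C_\W(O')\setminus A$, and the firms choose $C_\F(X\setminus R')\cup(L\setminus R')$. Since $A\subseteq R'$ and $L\subseteq O'$, the two states have the same pending quits and offers. By the definitions of $A$ and $L$, the state associated with $s$ has no pending application or layoff in $M^*$. The result now follows from the first paragraph, applied to $M^*$, and Lemma \ref{bounds}.
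\end{proof}

This lemma will give the two extreme outcomes. The outcomes between them require runs that interleave the two kinds of chains, and we construct these in the next two lemmas.

In a system, say that $S$ \textit{connects} the fixed point $Y$ to the fixed point $Y'$ if there are fixed points $Y=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_r=Y'$, all reachable from $S$, with no fixed point strictly between two consecutive ones. Such sequences can be concatenated. Also, $S$ connects whatever is connected by a set reachable from $S$. Call $S$ \textit{good} if it connects $\ell(S)$ to $u(S)$.

For $B\subseteq E$, the formula $T_B(Z)=T(Z)\cap B$ defines a system on the subsets of $B$. Its upward moves are upward moves of $T$. On subsets of $B$, it has the same downward moves and the same rising sets as $T$.

\begin{lemma}\label{step}
Let $S\to S+i$ be an upward move of a system $T$, and let $B=(S+i)\dn$. If every set is good in $T_B$, then $S$ connects $\ell(S)$ to $\ell(S+i)$ in $T$.
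\end{lemma}

\begin{proof}
If $i\notin B$, then $B=S\dn$ and $\ell(S)=\ell(S+i)$. So assume $i\in B$.

Starting from $S$, make downward moves that remove elements outside $B$, as long as this is possible. The resulting set $S'$ satisfies $B-i\subseteq S'\subseteq S$ and $S'\setminus B\subseteq T(S')$. Then $S'\cup B$ is a rising subset of $S+i$, so it is contained in $B$. Thus $S'=B-i$. In particular, $B-i$ is reachable from $S$ and $(B-i)\dn=S\dn$.

Now consider $B-i$ in the system $T_B$. The set $B$ is fixed for $T_B$, and $i\in T_B(B-i)$ by (T3). So the greatest fixed point reachable from $B-i$ is $B$. The least one, say $U_0$, is reached from $S\dn$ by upward moves, so $S\dn\subseteq U_0\subseteq\ell(S)$. By hypothesis there are fixed points
\[
U_0\subseteq U_1\subseteq\dots\subseteq U_r=B
\]
of $T_B$, all reachable from $B-i$, with no fixed point of $T_B$ strictly between consecutive ones.

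Each $U_k$ is rising for $T$. By Lemmas \ref{bounds} and \ref{count}, $Y_k=U_k\up=U_k\cup\underline Y$ is a fixed point of $T$ reachable from $S$. Moreover $Y_0=\ell(S)$ and $Y_r=\ell(S+i)$.

Suppose that a fixed point $Z$ of $T$ lies strictly between $Y_{k-1}$ and $Y_k$. Then
\[
T_B(Z\cap U_k)\subseteq T(Z)\cap T_B(U_k)=Z\cap U_k .
\]
So $Z\cap U_k$ is falling for $T_B$ and is contained in the fixed point $U_k$. By Lemma \ref{count}, it is fixed for $T_B$. It lies between $U_{k-1}$ and $U_k$, and it differs from both because $(Z\cap U_k)\cup\underline Y=Z$. This is a contradiction.
\end{proof}

\begin{lemma}\label{chain}
In every system, every set $S$ is good. Moreover, if $Y$ is a fixed point reachable from $S$, then $S$ connects $\ell(S)$ to $Y$ and connects $Y$ to $u(S)$.
\end{lemma}

\begin{proof}
We prove the first assertion by induction on $|E|$. It is trivial for $E=\emptyset$. Assume it for all systems on smaller sets.

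\smallskip

\noindent\textit{Step 1: $S$ is good if $S\dn\ne\emptyset$ or $S\up\ne E$.} The map $Z\mapsto T(Z\cup S\dn)\setminus S\dn$ is a system on the smaller set $S\up\setminus S\dn$, by part 2 of Lemma \ref{bounds}. Under $Z\mapsto Z\cup S\dn$, its moves and fixed points are exactly those of $T$ between $S\dn$ and $S\up$. So the induction hypothesis applies.

\smallskip

\noindent\textit{Step 2: reduction to a set $E-i$.} Take a maximal upward run $S=S_0,\dots,S_n=S\up$. Since $\ell(S_n)=u(S)$, it is enough to show that $S_{t-1}$ connects $\ell(S_{t-1})$ to $\ell(S_t)$ for each $t$. Lemma \ref{step} and the induction hypothesis give this unless $S_t\dn=E$. In that case $E$ is fixed, $S_{t-1}=E-i$ for some $i$, and $\ell(S_t)=E=u(E-i)$. So it remains to show that this set $E-i$ is good. By Step 1 we may assume $(E-i)\dn=\emptyset$.

\smallskip

\noindent\textit{Step 3: reduction to a set $\{j\}$.} Take a maximal downward run from $E-i$, which ends at $\emptyset$, and apply the dual of Step 2 to it. The only case left is that $\emptyset$ is fixed and the run ends with a move $\{j\}\to\emptyset$, and we must show that $\{j\}$ is good. By Step 1 we may assume $\{j\}\up=E$. Then $\ell(\{j\})=\emptyset$ and $u(\{j\})=E$.

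\smallskip

\noindent\textit{Step 4: the remaining case.} In the run of Step 3, every $e\in E-i$ was removed from some set $S'\supseteq\{j\}$ with $e\notin T(S')$. By (T1), $T(\{j\})\subseteq\{i\}$. The set $\{j\}$ is not falling, since $j\neq i$ and $\{j\}\up=E$. Hence $T(\{j\})=\{i\}$.

Let $Z=\{i\}\up$. It is a falling subset of the fixed point $E$, so it is fixed by Lemma \ref{count}. Since $(E-i)\dn=\emptyset$, every nonempty fixed point contains $i$, and therefore contains $Z$. So no fixed point lies strictly between $\emptyset$ and $Z$. If $j\in Z$, then $Z=E$ and $\{j\}$ is good.

Suppose $j\notin Z$. From $\{j\}$, add $i$, and then copy an upward run from $\{i\}$ to $Z$. These moves are allowed by (T1), and they lead to $Z+j$. Since $j\notin Z=T(Z)$, (T3) gives $j\notin T(Z+j)$. Hence $(Z+j)\dn=Z\neq\emptyset$, so that $\ell(Z+j)=Z$, while $u(Z+j)=E$. By Step 1, $Z+j$ connects $Z$ to $E$. Placing $\emptyset$ in front of this sequence shows that $\{j\}$ is good. This completes the induction.

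\smallskip

The hypothesis of Lemma \ref{step} is now known to hold always. Consider any run from $S$ to $Y$. A downward move leaves $\ell$ unchanged, by Lemma \ref{bounds}. At an upward move, the values of $\ell$ before and after are connected, by Lemma \ref{step}. Since $\ell(Y)=Y$, the set $S$ connects $\ell(S)$ to $Y$. The last assertion is dual.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Suppose that all choice functions are substitutable and satisfy LAD. Let $s$ be any state, let $\mu=m(s)$, and put
\[
\mu^+=C_\F\big(C^*_\W(\mu\cup\mu^*_\F)\cup\mu_\W\big),\qquad
\mu^-=C_\W\big(C^\circ_\F(\mu\cup\mu^\circ_\W)\cup\mu_\F\big).
\]
\begin{enumerate}
\item Both $\mu^+$ and $\mu^-$ are outcomes, and $\Out(s)\subseteq[\mu^-,\mu^+]$. The outcome $\mu^+$ is reached by exhausting first the upward and then the downward moves, and $\mu^-$ is reached in the opposite order.
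\item $\Out(s)$ is a union of maximal chains of $[\mu^-,\mu^+]$.
\item A contract belongs to some outcome if and only if it belongs to some stable matching in $[\mu^-,\mu^+]$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Lemma \ref{count}, $u(s)=s\up\cap\overline Y$. Write $s\up=(O',R')$. No offer is pending at $s\up$, so $C_\F(X\setminus R')\subseteq m(s\up)\subseteq X\setminus R'$. By consistency, $C_\F(X\setminus R')=C_\F(m(s\up))$. The firms' menus in $u(s)$ are the unions of their menus in $s\up$ and in $\overline Y$. Path independence and Lemma \ref{freeze} therefore give
\[
m(u(s))=C_\F\big(m(s\up)\cup\mu_\W\big)=\mu^+ .
\]
Exchanging the names of the two sides replaces $(O,R)$ by $(X\setminus R,X\setminus O)$, upward moves by downward moves, and $M^*$ by $M^\circ$. Hence $m(\ell(s))=\mu^-$. The claims now follow from Lemma \ref{bounds}, because $m$ preserves order by (\ref{hom}).

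\smallskip

2. Let $Y$ be a terminal state reachable from $s$. By Lemma \ref{chain}, it belongs to a sequence $\ell(s)=Y_0\subseteq\dots\subseteq Y_r=u(s)$ of reachable terminal states with no terminal state strictly between consecutive ones. Suppose that a stable matching $m(Z)$, with $Z$ terminal, lies strictly between $m(Y_{k-1})$ and $m(Y_k)$. By (\ref{hom}), the terminal state $(Z\cup Y_{k-1})\cap Y_k$ has matching $m(Z)$. It therefore lies strictly between $Y_{k-1}$ and $Y_k$, a contradiction. So the distinct matchings $m(Y_k)$ form a maximal chain of $[\mu^-,\mu^+]$ that consists of outcomes and contains $m(Y)$.

\smallskip

3. One direction follows from part 1. For the other, let $c\in m(Z)$, where $Z$ is terminal and $m(Z)\in[\mu^-,\mu^+]$. Take a sequence $Y_k=(O_k,R_k)$ as in part 2. Replacing $Z$ by $(Z\cup Y_0)\cap Y_r$ does not change its matching, so we may assume $Y_0\subseteq Z\subseteq Y_r$. Then $c\notin R_0$ and $c\in O_r$.

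Suppose that $c$ is in force at no $Y_k$. Then $c\notin O_0$ and $c\in R_r$, and there is $k$ with $c\notin O_{k-1}$ and $c\in R_k$. But then $c$ is in force at the terminal state $(Z\cup Y_{k-1})\cap Y_k$, which consequently lies strictly between $Y_{k-1}$ and $Y_k$. This is a contradiction.
\end{proof}

In particular, the outcome is independent of the order of the moves exactly when $\mu^+=\mu^-$. The theorem of Mill\'an (2022) is the case in which no downward move is pending.

\begin{corollary}\label{quasi}
If $A=L=\emptyset$, the only outcome of $s$ is $C_\W(\mu\cup\mu_\F)$. This applies to the state $s_\mu$ in (\ref{canon}) for every firm quasi-stable $\mu$. In the many-to-one model, this outcome of $s_\mu$ is $SO(\mu)$, so (\ref{old}) holds.
\end{corollary}

\begin{proof}
If $A=L=\emptyset$, then $s$ is rising, so $\ell(s)=u(s)=s\up$. Also $M^*=M$, and Lemma \ref{freeze} gives the formula. At $s_\mu$ we have $A=\emptyset$ because $C_\W(X\setminus D_\mu)\subseteq\mu$, and $L=\emptyset$ by firm quasi-stability.

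In our notation, the SO Algorithm starts at $s_0=(\mu,\emptyset)$. In each round it makes all pending offers and then all pending quits, and it stops when no offer is pending. So it ends at $s_0\up$, and
\[
s_0\cup\underline Y\subseteq s_0\up\subseteq s_\mu\up .
\]
By Lemma \ref{count}, $s_0\up$ is terminal. The workers' menus at $s_0\up$ contain $\mu\cup\mu_\F$. They are contained in the menus at $s_\mu\up$, from which the workers choose $C_\W(\mu\cup\mu_\F)$. By consistency, $m(s_0\up)=C_\W(\mu\cup\mu_\F)$.
\end{proof}

LAD cannot be dropped, even in this special case: in Example 2 of Bonifacio et al.\ (2022b), choice is substitutable and $C_\W(\mu\cup\mu_\F)$ is not stable.

\medskip

We next describe what can happen to a single agent. Say that $a$ \textit{ranks its achievable assignments} if $C_a(Z\cup Z')\in\{Z,Z'\}$ for any two of them. By path independence, this choice orders them linearly. Every worker in the many-to-one model has this property. So does every firm in that model when all firms have responsive preferences (Roth and Sotomayor, 1989).

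\begin{corollary}\label{agent}
Suppose that $a$ ranks its achievable assignments. Then the assignments of $a$ in the outcomes of $s$ are exactly the achievable ones that lie weakly between $\mu^-(a)$ and $\mu^+(a)$. In particular, in the many-to-one model, worker $w$ can end at firm $f$ if and only if $f$ is achievable for her and she ranks it no lower than $\mu^-(w)$ and no higher than $\mu^+(w)$.
\end{corollary}

\begin{proof}
By Theorem \ref{lattice}, one of the two lattice operations always gives $a$ the better of its two assignments. By (\ref{modular}), the other gives it the worse one. So the assignment of $a$ is monotone along the lattice, and necessity follows from part 1 of Theorem \ref{main}.

For sufficiency, take a maximal chain $\nu_0,\dots,\nu_r$ of $[\mu^-,\mu^+]$ that consists of outcomes. If it misses an achievable assignment $\nu(a)$ in the stated range, then $\nu(a)$ lies strictly between $\nu_{k-1}(a)$ and $\nu_k(a)$ for some $k$. The stable matching $(\nu\vee\nu_{k-1})\wedge\nu_k$ gives $a$ the assignment $\nu(a)$. So it lies strictly between $\nu_{k-1}$ and $\nu_k$, a contradiction.
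\end{proof}

\section{The relation between the original matching and the outcomes in the new market}

In the firm quasi-stable case, Mill\'an (2022) shows that a worker keeps her initial firm whenever it is achievable for her in the new market. After an arbitrary change this may fail for some runs. However, a suitable run preserves as much as any stable matching does.

\begin{theorem}\label{keep}
Suppose that all choice functions are substitutable and satisfy LAD. Let $s$ be any state and $\nu$ any stable matching. There is a run of at most $2|X|$ moves from $s$ to a terminal state during which every contract of $m(s)\cap\nu$ stays in force. Hence a subset of $m(s)$ is contained in an outcome if and only if it is contained in a stable matching.
\end{theorem}

\begin{proof}
Let $Y$ be a terminal state with $m(Y)=\nu$. Starting from $s$, make moves that add an element of $Y$ or remove an element outside $Y$, as long as this is possible. Each move reduces the symmetric difference with $Y$. So there are at most $|E|=2|X|$ moves, and none affects a contract of $m(s)\cap\nu$. The final state $Z$ satisfies
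\begin{equation}\label{stuck}
T(Z)\cap Y\subseteq Z,\qquad Z\setminus Y\subseteq T(Z).
\end{equation}
By (T1) and (\ref{stuck}), $Z\cap Y$ is falling and $Z\cup Y$ is rising. Both are then fixed, by Lemma \ref{count}, and so
\[
Z\cap Y\subseteq T(Z)\subseteq Z\cup Y.
\]
The first inclusion and (\ref{stuck}) give $Z\subseteq T(Z)$. The second inclusion and (\ref{stuck}) give $T(Z)\subseteq Z$. Thus $Z$ is terminal.
\end{proof}

If the outcome is unique, it therefore contains every initial contract that belongs to some stable matching. The next example, built on the cyclic preferences of Gale and Shapley (1962), shows that in general it may be necessary to interleave the two kinds of chains.

\begin{example}\rm
Consider the one-to-one market with preferences
\[
\begin{array}{ll}
f_1: w_1,w_2,w_3 \qquad& w_1: f_2,f_3,f_1\\
f_2: w_2,w_3,w_1 & w_2: f_3,f_1,f_2\\
f_3: w_3,w_1,w_2 & w_3: f_1,f_2,f_3.
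\end{array}
\]
Its stable matchings are $\mu_\F=\{f_1w_1,f_2w_2,f_3w_3\}$, $\nu=\{f_1w_2,f_2w_3,f_3w_1\}$ and $\mu_\W=\{f_1w_3,f_2w_1,f_3w_2\}$. Suppose that $f_3$ and $w_1$ have just entered. In the old terminal state, $\mu=\{f_1w_2,f_2w_3\}$ is in force, $w_2$ holds $f_2w_2$, and $f_1$ holds $f_1w_3$. Let $w_1$ hold $f_3w_1$.

If upward moves come first, $f_3$ is turned down by $w_3$ and hires $w_2$. Then $f_1$ hires $w_3$, and finally $w_1$ applies to $f_2$. So $\mu^+=\mu_\W$. If downward moves come first, $w_1$ is turned down by $f_2$ and $f_3$ and displaces $w_2$ at $f_1$. Then $w_2$ displaces $w_3$ at $f_2$, and finally $f_3$ hires $w_3$. So $\mu^-=\mu_\F$. Both runs destroy all the original jobs.

Suppose instead that $f_3$ is turned down by $w_3$, then $w_1$ is turned down by $f_2$, and then $w_1$ applies to $f_3$. This run ends at $\nu\supseteq\mu$. Note also that formula (\ref{old}) fails here, since $\mu\veebar_\W\mu_\F$ assigns both $w_1$ and $w_2$ to $f_1$.
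\end{example}

\section{Recognizing an outcome}

In the example, $\Out(s)$ is the whole interval $[\mu^-,\mu^+]$. Our last result shows that, unless P $=$ NP, no criterion that is easy to check describes $\Out(s)$ in general.

\begin{theorem}\label{hard}
It is NP-hard to decide whether a given stable matching belongs to $\Out(s)$. This holds for one-to-one markets with preference lists of length at most three, and for states $s$ produced by the entry of firms and workers.
\end{theorem}

\begin{proof}
Satisfiability is NP-complete for formulas in which each clause is either \textit{positive}, with no negated variable, or \textit{negative}, with only negated variables (Garey and Johnson, 1979, problem LO2). After eliminating unit clauses, we may assume that each clause consists of at least two variables, none repeated.

\smallskip

\noindent\textit{The market.} For each variable $x$ there are an incumbent firm $f_x$, an incumbent worker $w_x$, an entering firm $f'_x$ and an entering worker $w'_x$. For each occurrence $e$ of a variable in a clause there are two incumbents, $p_e$ and $r_e$. In a positive clause $p_e$ is a firm and $r_e$ is a worker. In a negative clause $p_e$ is a worker and $r_e$ is a firm. Let $\pi$ permute the occurrences cyclically within each clause.

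If $e_1,\dots,e_k$ are the positive occurrences of $x$, we create a \textit{path} of contracts, called \textit{links}:
\[
f_xr_{e_1},\quad p_{e_1}r_{e_2},\quad\dots,\quad p_{e_{k-1}}r_{e_k}.
\]
The negative occurrences of $x$ give a second path in the same way, starting from $w_x$. So each $r_e$ has exactly one link, and every other agent has at most one. The preferences are as follows, where a missing link is omitted:
\[
\begin{array}{lll}
f'_x: w_x\qquad & f_x: w'_x,\ w_x,\ \text{link}\qquad & p_e: r_{\pi(e)},\ r_e,\ \text{link}\\[2pt]
w'_x: f_x & w_x: f'_x,\ f_x,\ \text{link} & r_e: \text{link},\ p_e,\ p_{\pi^{-1}(e)}.
\end{array}
\]
In the old market the contracts $f_xw_x$ and $p_er_{\pi(e)}$ are in force. Every other old contract names one agent $r_e$ and is held by its other party. This state is terminal. The entrants hold their own contracts, which defines $s$. Let $\nu$ consist of all the contracts $f'_xw_x$, $f_xw'_x$ and $p_er_e$. It is stable: only the agents $p_e$ and $r_e$ miss their first choices, and each of those contracts is ranked below $\nu$ by its other party. We show that $\nu\in\Out(s)$ if and only if the formula is satisfiable.

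\smallskip

\noindent\textit{From a run to an assignment.} Consider a run that ends at $\nu$. Call a link \textit{used} if it is in force at some time. The contracts $f'_xw_x$ and $f_xw'_x$ are first choices of both parties, so once signed they stay in force.

When $f_x$ first signs its link, neither $f_xw'_x$ nor $f_xw_x$ is on its menu. So $f_xw'_x$ has not yet been signed, while $w_x$ has dropped $f_xw_x$, which requires that $f'_xw_x$ has been signed. Symmetrically, the link of $w_x$ can be used only if these two contracts are signed in the opposite order. Hence the two links are not both used. Make $x$ true exactly when $f_x$ has a link and it is used.

When $p_e$ first signs its link, $r_e$ has dropped $p_er_e$, so the link of $r_e$ has already been used. Going back along the path, we see that if the link of some $r_e$ is used, then so is the first link of its path. In that case the literal at $e$ is true.

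Now fix a clause, and consider the first move on any of its contracts $p_er_e$ and $p_er_{\pi(e)}$. Such a move exists, because the run ends at $\nu$. Just before it, every $p_e$ of the clause has its first choice in force. So the move consists of some $r_e$ dropping $p_{\pi^{-1}(e)}r_e$. Since $p_er_e$ is not on the menu of $r_e$, its link must be. This link has therefore been used, and the clause is satisfied.

\smallskip

\noindent\textit{From an assignment to a run.} Call a clause \textit{switched} if all its contracts $p_er_e$ are in force and each $p_er_{\pi(e)}$ is held by $r_{\pi(e)}$. We treat the variables one at a time. Between variables, every link is held by its original holder, and every clause is either untouched or switched.

Let $x$ be true, with positive occurrences $e_1,\dots,e_k$. First $f'_x$ signs with $w_x$, who drops $f_x$, and $f_x$ signs its link if it has one. Suppose that the link of $r_e$ has just been signed, where $e=e_t$. Then $r_e$ drops its previous partner. If the clause was switched, this partner is $p_e$. Otherwise it is $p_{\pi^{-1}(e)}$, who signs with $r_{\pi^{-1}(e)}$, who drops $p_{\pi^{-2}(e)}$. This continues around the clause until $p_e$ signs with $r_e$ and is dropped. In both cases $p_e$ has lost its first two choices, and it signs its link if $t<k$.

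When the path has been traversed, $w'_x$ signs with $f_x$, who drops its link. Then $r_{e_1}$ signs with $p_{e_1}$, who drops its link, and so on along the path. At the end, all positive clauses containing $x$ are switched, and the links are back with their original holders. A false variable is treated in the same way with the two sides exchanged, and it switches its negative clauses.

If the assignment satisfies the formula, every clause ends up switched, and the matching in force is $\nu$. The agents $f_x$, $w_x$, $f'_x$ and $w'_x$ have their first choices. Each $p_e$ and each $r_e$ has its second choice, and its first choice is held by the other party. So the state is terminal, and $\nu\in\Out(s)$.
\end{proof}

\bigskip

\noindent{\Large\textbf{References}}

\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{\medskipamount}

Alkan A. (2002). A class of multipartner matching markets with a strong lattice structure. Econ. Theory 19, 737--746.

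Blair C. (1988). The lattice structure of the set of stable matchings with multiple partners. Math. Oper. Res. 13, 619--628.

Blum Y., Roth A.E., Rothblum U.G. (1997). Vacancy chains and equilibration in senior-level labor markets. J. Econ. Theory 76, 362--411.

Blum Y., Rothblum U.G. (2002). ``Timing is everything'' and marital bliss. J. Econ. Theory 103, 429--443.

Bonifacio A.G., Gui\~naz\'u N., Juarez N., Neme P., Oviedo J. (2022a). The lattice of worker-quasi-stable matchings. Games Econ. Behav. 135, 188--200.

Bonifacio A.G., Gui\~naz\'u N., Juarez N., Neme P., Oviedo J. (2022b). The lattice of envy-free many-to-many matchings with contracts. arXiv:2206.10758.

Bonifacio A.G., Juarez N., Manasero P.B. (2024). Lattice operations for the stable set in many-to-many markets via re-equilibration dynamics. arXiv:2407.21198.

Cantala D. (2004). Restabilizing matching markets at senior level. Games Econ. Behav. 48, 1--17.

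Cantala D. (2011). Agreement toward stability in matching markets. Rev. Econ. Design 15, 293--316.

Cheng C.T. (2016). On the stable matchings that can be reached when the agents go marching in one by one. SIAM J. Discrete Math. 30, 2047--2063.

Dworczak P. (2021). Deferred acceptance with compensation chains. Oper. Res. 69, 456--468.

Feder T. (1995). Stable networks and product graphs. Mem. Amer. Math. Soc. 116 (555).

Fleiner T. (2003). A fixed-point approach to stable matchings and some applications. Math. Oper. Res. 28, 103--126.

Gale D., Shapley L.S. (1962). College admissions and the stability of marriage. Amer. Math. Monthly 69, 9--15.

Garey M.R., Johnson D.S. (1979). Computers and Intractability. Freeman, San Francisco.

Hatfield J.W., Milgrom P.R. (2005). Matching with contracts. Amer. Econ. Rev. 95, 913--935.

Hoefer M., Vaz D., Wagner L. (2018). Dynamics in matching and coalition formation games with structural constraints. Artif. Intell. 262, 222--247.

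Melliti T., Regnault D., Richard A., Sen\'e S. (2013). On the convergence of Boolean automata networks without negative cycles. Lecture Notes in Comput. Sci. 8155, 124--138.

Mill\'an B. (2022). The outcome of the restabilization process in matching markets. arXiv:2202.12452.

Roth A.E., Sotomayor M. (1989). The college admissions problem revisited. Econometrica 57, 559--570.

Roth A.E., Vande Vate J.H. (1990). Random paths to stability in two-sided matching. Econometrica 58, 1475--1480.

Subramanian A. (1994). A new approach to stable matching problems. SIAM J. Comput. 23, 671--700.

Wu Q., Roth A.E. (2018). The lattice of envy-free matchings. Games Econ. Behav. 109, 201--211.

Yang Y.-Y. (2023). Firm-quasi-stability and re-equilibration in matching markets with contracts. Preprint.

\endgroup

\end{document}
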